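# Polynomial Convergence Rates for Bilateral Peer-to-Peer Negotiation in Assignment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the worst-case duration of the mechanism of Raja and Grammatico, in which $N$ prosumers negotiate a core payoff of an assignment game by averaging proposals and applying relaxed projections onto half-spaces. We assume doubly stochastic weights with positive diagonal and nonzero entries at least $\gamma$, and relaxation parameters in $[2\gamma,2-2\gamma]$. The half-spaces express individual and pairwise rationality, together with a budget. Time is counted in epochs: intervals, of any length, over which the network is connected and the half-spaces used determine the core. With one budget per contract, $O(N^4\gamma^{-1}\log(1/\varepsilon))$ epochs give relative accuracy $\varepsilon$, and this order is tight. With one market-wide budget and epochs of length at most $Q$, the bound grows by a factor $O(\min\{Q,N^4\})$, so it remains polynomial for unbounded epochs. Neither bound depends on the valuations. We also construct a market in which every choice of Euclidean paracontractions for these half-spaces needs $\Omega(N^4/\gamma)$ communication rounds to halve the error.

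## I. Introduction

A peer-to-peer (P2P) energy market has to clear before the energy is delivered. Its designer therefore needs a bound on the negotiation time that holds before the bids are known and tolerates irregular communication.

In [1], Raja and Grammatico model such a market as an assignment game [2]. Each prosumer averages the proposals of its neighbours and then applies a paracontraction whose fixed points form one half-space. Their main theorem asserts convergence to a consensus in the core, provided that there are finitely many weight matrices and operators and that these recur with a fixed period $Q$. It gives no rate. The mechanism builds on the bargaining scheme of Nedić and Bauso [3] and on the fixed-point theorem of Fullmer and Morse [4]. Qualitative convergence without a fixed period is known [4], [5]. A companion paper [6] reaches a fair core point, but relies on centrally computed marginal contributions.

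*Convergence rates:* Rates are available for more general constraint sets. The linear rate in [7] requires an interior point, which a core never has. Nedić and Liu [8] prove a linear rate under a regularity condition, on graphs that are rooted at every step. Li and Feng [9] allow jointly connected graphs and obtain a sublinear rate. Jha [10] gives an accelerated dual method whose complexity involves a regularity constant and a gossip spectral gap. Linear equations are treated in [11]. For projections in arbitrary order, [12], [13] establish finite trajectory length.

Since the core is a polyhedron, some linear rate is to be expected from Hoffman's bound [14]. The issue is its size. To our knowledge, no earlier result for this mechanism gives a contraction per epoch that is polynomial in $N$ and independent of the epoch length, and no lower bound was known.

*Contribution:* Under Assumption 1 below, we prove the following.

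- With one budget per contract, every epoch multiplies the squared distance to the solution set by at most $1-\gamma/N^4$ (Section III).
- With a market-wide budget, which is the efficiency condition in the bounding sets of [1], an epoch of length $Q$ multiplies it by at most $1-\gamma/(81N^4\min\{Q,64N^4\})$ (Section III).
- The first bound has the optimal order. The second has the optimal order for halving the error when $Q\ge3$ is fixed. No choice of Euclidean paracontractions halves the error in $o(N^4/\gamma)$ rounds on every market (Section IV).

*Notation and definitions:* The norm $\|\cdot\|$ is Euclidean and $t_+:=\max\{t,0\}$. We write $\mathbf 1_S$ for the indicator vector of $S$ and $x(S):=\sum_{j\in S}x_j$. The symbols $\mathrm{proj}$, $\mathrm{dist}$ and $\mathrm{col}$ denote projection, distance and stacking. A continuous map $T$ is a paracontraction if $\|T(x)-y\|<\|x-y\|$ whenever $T(y)=y$ and $T(x)\ne x$.

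## II. Background on Assignment Games

### A. The core

The set $\mathcal I$ of $N\ge2$ agents is divided into buyers and sellers. A contract between buyer $i$ and seller $j$ is worth $v(i,j)\ge0$. The value $v(S)$ of a coalition is the largest worth of a matching inside $S$. Both market setups of [1] have this form.

Let $\mathcal S$ consist of all single agents and all buyer-seller pairs. By [2], the core is nonempty and equals
$$\mathcal C=\{x\in\mathbb R^N\mid x(S)\ge v(S)\ \ \forall S\in\mathcal S,\ \ x(\mathcal I)\le v(\mathcal I)\}.$$
Fix an optimal matching, and let $\Pi\subseteq\mathcal S$ be the partition of $\mathcal I$ into matched pairs and unmatched agents. Since $\sum_{S\in\Pi}v(S)=v(\mathcal I)$, every $x\in\mathcal C$ satisfies $x(S)=v(S)$ for $S\in\Pi$ and for $S=\mathcal I$. The agents seek a point of
$$\mathcal X^*:=\{\mathrm{col}(x,\dots,x)\in\mathbb R^{N^2}\mid x\in\mathcal C\}.$$

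### B. Bounding half-spaces

**Definition 1 (Half-spaces).** The *rationality half-spaces* are $\{x\mid x(S)\ge v(S)\}$ for $S\in\mathcal S$. They are supplemented by one of the following:

- the *market budget* $\{x\mid x(\mathcal I)\le v(\mathcal I)\}$;
- the *contract budgets* $\{x\mid x(S)\le v(S)\}$ for $S\in\Pi$.

An agent may use only half-spaces whose coalition contains it. □

In both cases the intersection is $\mathcal C$. Contract budgets require only that each agent be told its match, which the operator in [1] already computes.

**Remark 1.** Some budget is necessary. In [1], efficiency is part of the bounding sets, but the listed half-spaces are all lower bounds. Read literally, that iteration is stationary at any consensus on sufficiently large payoffs. We take the market budget to be the intended reading. □

## III. Distributed Solution Mechanism

### A. Distributed negotiation mechanism

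At step $k$, agent $i$ holds a proposal $x_i^k\in\mathbb R^N$, selects a half-space $H_i^k$ from Definition 1, and computes
$$\hat x_i^k=\sum_l w_{il}^kx_l^k,\qquad x_i^{k+1}=\hat x_i^k+\lambda_i^k\big(\mathrm{proj}_{H_i^k}(\hat x_i^k)-\hat x_i^k\big).\tag{1}$$
We write $\boldsymbol x^k:=\mathrm{col}(x_1^k,\dots,x_N^k)$. The weights, the half-spaces and the parameters $\lambda_i^k\in(0,2)$ may depend on the state. This form covers all paracontractions with these half-spaces as fixed-point sets.

**Lemma 1.** If the fixed-point set of a paracontraction $T$ is a half-space $H$, then $T(x)=x+\lambda(x)(\mathrm{proj}_H(x)-x)$ with $\lambda(x)\in(0,2)$. □

*Proof.* Let $x\notin H$. The affine function $y\mapsto\|T(x)-y\|^2-\|x-y\|^2$ is negative on the hyperplane $\partial H$, hence constant there. So $T(x)-x$ is normal to $\partial H$. Taking $y=\mathrm{proj}_H(x)$ gives $|1-\lambda(x)|<1$. ∎

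**Assumption 1 (Weights and relaxation).** There is $\gamma\in(0,1/2]$ such that every $W^k=[w_{il}^k]$ is doubly stochastic, has a positive diagonal, and has all nonzero entries at least $\gamma$. Moreover, $\lambda_i^k\in[2\gamma,2-2\gamma]$. □

The combinations of projection and over-projection proposed in [1] have $\lambda=1+\beta$ with $\beta\in[0,1)$. They qualify whenever $\gamma\le(1-\beta)/2$.

**Definition 2 (Epoch).** The steps $k_0,\dots,k_1-1$ form an *epoch* of length $k_1-k_0$ if the union of their communication graphs is connected and the half-spaces selected during them have intersection $\mathcal C$. □

Each half-space thus needs to be selected by only one agent, and redundant ones may be skipped. We can now state the main result.

**Theorem 1 (Convergence rate).** Let Assumption 1 hold. For every assignment game, every $\boldsymbol x^0$, and every epoch $k_0,\dots,k_1-1$ of length at most $Q\le\infty$, iteration (1) satisfies
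$$\mathrm{dist}(\boldsymbol x^{k_1},\mathcal X^*)^2\le(1-\rho)\,\mathrm{dist}(\boldsymbol x^{k_0},\mathcal X^*)^2,\tag{2}$$
where

(i) $\rho=\dfrac{\gamma}{N^4}$ with contract budgets;

(ii) $\rho=\dfrac{\gamma}{81N^4\min\{Q,\,64N^4\}}$ with the market budget.

If there are infinitely many disjoint epochs, then $\boldsymbol x^k$ converges to some $\bar{\boldsymbol x}\in\mathcal X^*$. Once $r$ of them, each of length at most $Q$, have been completed,
$$\|\boldsymbol x^k-\bar{\boldsymbol x}\|\le2(1-\rho)^{r/2}\,\mathrm{dist}(\boldsymbol x^0,\mathcal X^*).\tag{3}$$
□

The proof is in the Appendix.

### B. Technical discussion

Theorem 1 needs neither finite families of matrices and operators nor a fixed period. It also allows ties between optimal matchings. It does require the margin on $\lambda_i^k$, which [1] does not. No uniform rate can hold for all paracontractions, because an arbitrarily small constant $\lambda$ defines one.

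The proof of (i) treats the $N^2$ proposal entries as nodes of a single averaging process, which explains the order $(N^2)^2$. It extends the sorted-gap argument of [15] to one-sided constraints. It uses the standard device of representing each variable together with its negative [16].

The market budget destroys this averaging structure, and many small steps might then move the proposals far at little cost. We rule this out with a smooth change of variables that is insensitive to small rationality steps and monotone under budget steps. Controlling long products of projections by smooth auxiliary functions is an idea of Kirchheim, Kopecká and Müller [17], and a related geometric condition appears in [18]. Our map is a smoothed proximal operator of the OSCAR norm [19], which keeps the constants polynomial.

## IV. A Worst-Case Market

The next result shows that the fourth power belongs to the mechanism itself.

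**Theorem 2 (Lower bound).** Let $N\ge46$, $\gamma\in(0,1/4]$ and $\theta:=6144\gamma/N^4$. There exist an assignment game with contract values in $\{0,1,2\}$, an optimal matching, a point $\boldsymbol x^0\notin\mathcal X^*$, and a matrix $W$ as in Assumption 1, whose graph is a path alternating between buyers and sellers, with the following properties.

Let $W^k\in\{W,I\}$, and let $m_k$ count the uses of $W$ before step $k$. Then, for all selections of half-spaces and all $\lambda_i^k\in(0,2)$:

(i) with either type of budget,
$$\mathrm{dist}(\boldsymbol x^k,\mathcal X^*)\ge\big(1-\sqrt{\theta m_k}\big)\,\mathrm{dist}(\boldsymbol x^0,\mathcal X^*);$$

(ii) with contract budgets, if $\lambda_i^k\le1$ for single-agent coalitions,
$$\mathrm{dist}(\boldsymbol x^k,\mathcal X^*)\ge\tfrac12\exp(-2\theta m_k)\,\mathrm{dist}(\boldsymbol x^0,\mathcal X^*).$$

For every $Q\ge3$, there is a schedule of consecutive epochs of length $Q$ that uses $W$ once per epoch. □

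By Lemma 1 and (i), every choice of paracontractions needs at least $1/(4\theta)$ communication rounds to halve the error.

Part (ii) applies to plain projections. Together with Theorem 1, it shows that with contract budgets, $\gamma\le1/4$ and $\varepsilon\le1/4$, the worst-case number of epochs for relative accuracy $\varepsilon$ is
$$\Theta\big(N^4\gamma^{-1}\log(1/\varepsilon)\big).$$
For consecutive epochs of length $Q\ge3$, the worst-case number of steps is therefore $\Theta(QN^4\gamma^{-1}\log(1/\varepsilon))$.

## V. Conclusion

Under Assumption 1, half-space negotiation approaches the core at a linear rate per epoch that is polynomial in the market size, uniformly over valuations and epoch lengths. For contract budgets, we have determined its exact order. For the market budget with unbounded epochs, the worst-case halving time lies between orders $N^4/\gamma$ and $N^8/\gamma$, and closing this gap remains open.

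## Appendix

### A. Preliminaries

Fix $z\in\mathcal C$, and put $e_i^k:=x_i^k-z$ and $\hat e_i^k:=\hat x_i^k-z$. Define the losses
$$V_i^k:=\sum_lw_{il}^k\|e_l^k-\hat e_i^k\|^2,\qquad L_i^k:=\|\hat e_i^k\|^2-\|e_i^{k+1}\|^2.$$
Double stochasticity gives
$$\|\boldsymbol e^k\|^2-\|\boldsymbol e^{k+1}\|^2=\sum_i(V_i^k+L_i^k).$$
Since $z\in H_i^k$, we have $L_i^k\ge\lambda_i^k(2-\lambda_i^k)\,\mathrm{dist}(\hat x_i^k,H_i^k)^2\ge0$. Under Assumption 1, it follows that
$$V_i^k\ge\gamma\sum_{l:\,w_{il}^k>0}\|x_l^k-\hat x_i^k\|^2,\qquad L_i^k\ge\gamma\|x_i^{k+1}-\hat x_i^k\|^2,\qquad L_i^k\ge2\gamma\,\mathrm{dist}(\hat x_i^k,H_i^k)^2.\tag{4}$$

The distance to each point of $\mathcal X^*$ is nonincreasing. Hence $\|\boldsymbol x^l-\boldsymbol x^k\|\le2\,\mathrm{dist}(\boldsymbol x^k,\mathcal X^*)$ for $l\ge k$. Convergence and (3) therefore follow from (2).

To prove (2), fix an epoch and choose
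$$z:=\mathrm{proj}_{\mathcal C}(x_{\rm av}),\qquad x_{\rm av}:=\frac1N\sum_ix_i^{k_0}.$$
Then $\|\boldsymbol e^{k_0}\|=\mathrm{dist}(\boldsymbol x^{k_0},\mathcal X^*)$. It suffices to show that the total loss $D:=\|\boldsymbol e^{k_0}\|^2-\|\boldsymbol e^{k_1}\|^2$ is at least $\rho\|\boldsymbol e^{k_0}\|^2$.

**Lemma 2 (Blocking half-space).** If $\langle x-\mathrm{proj}_{\mathcal C}(x),d\rangle>0$, then some half-space $\{u\mid a^\top u\ge\beta\}$ selected in the epoch is tight at $\mathrm{proj}_{\mathcal C}(x)$ and has $a^\top d<0$. □

*Proof.* Otherwise, for small $t>0$, the point $\mathrm{proj}_{\mathcal C}(x)+td$ lies in all selected half-spaces, hence in $\mathcal C$, and is closer to $x$. ∎

### B. Contract budgets

A *mixing* on $\mathbb R^n$ is multiplication by a doubly stochastic matrix with positive diagonal and nonzero entries at least $\gamma$. An *$\alpha$-transfer* moves two entries towards each other, each by $\alpha$ times their difference. It is a mixing if $\alpha\in[\gamma,1-\gamma]$, and we call it *weak* if $0\le\alpha<\gamma$.

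Given a finite sequence of such moves, an index set $U$ is *intact* if both of the following hold:

- at every stage, all entries in $U$ strictly exceed all entries outside $U$;
- no row of any mixing gives positive weight to both $U$ and its complement.

**Lemma 3 (Sorted gaps).** Let $y\in\mathbb R^n$ have zero sum, and let finitely many mixings and weak transfers turn it into $y'$. If no nonempty proper index set is intact, then $\|y'\|^2\le(1-4\gamma/n^2)\|y\|^2$. □

*Proof.* Let $F_t(y):=\sum_c(y_c-t)_+$. By convexity, no move increases $F_t$. The moves preserve the sum, so
$$\|y\|^2-\|y'\|^2=2\int_{\mathbb R}\big(F_t(y)-F_t(y')\big)\,dt.\tag{5}$$
Put $\kappa:=\gamma(1-\gamma)\le1/4$. Suppose that $y_c\ge b$ on $U$ and $y_c\le a$ off $U$, where $g:=b-a>0$, and that $U$ is not intact. We claim that
$$\int_a^b\big(F_t(y)-F_t(y')\big)\,dt\ge\kappa g^2.\tag{6}$$
We use induction on the number of moves. With no moves, $U$ is intact and there is nothing to prove. Otherwise, consider the first move.

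*Case 1: no row weights both $U$ and its complement.* The same $a$ and $b$ separate the entries after the move, and the induction hypothesis applies.

*Case 2: the move is a mixing $P$ with such a row.* Let $p_c:=\sum_{d\in U}P_{cd}$. For $t\in(a,b)$, the move decreases $F_t$ by
$$\sum_c\min\Big\{\sum_dP_{cd}(y_d-t)_+,\ \sum_dP_{cd}(t-y_d)_+\Big\}\ge\sum_c\min\{p_c(b-t),(1-p_c)(t-a)\}.$$
The right side has integral $\frac12g^2\sum_cp_c(1-p_c)$. Since $\sum_cp_c=|U|$ is an integer, at least two of the $p_c$ are fractional. Each of these lies in $[\gamma,1-\gamma]$, which gives (6).

*Case 3: the move is a weak transfer between $c\in U$ and $d\notin U$.* Let $m:=\alpha(y_c-y_d)$. Since $\alpha\le1/2$, the decrease of $F_t$ for $t\in(a,b)$ is
$$\min\{m,\,y_c-t,\,t-y_d\}\ge\min\{m,\,b-t,\,t-a\}.$$
The right side has integral $(g^2-g'^2)/4$, where $g':=(g-2m)_+$. If $g'=0$, this gives (6). Otherwise $a+m$ and $b-m$ separate the new entries, and by induction the remaining moves contribute at least $\kappa g'^2$. Since $\kappa\le1/4$, we obtain (6) again.

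Now apply (6) to every positive gap $g_l$ between consecutive sorted entries of $y$. By (5), $\|y\|^2-\|y'\|^2\ge2\kappa\sum_lg_l^2$. The Laplacian of the $n$-vertex path has second eigenvalue $4\sin^2(\pi/2n)\ge4/n^2$, so $\sum_lg_l^2\ge4\|y\|^2/n^2$. Finally, $2\kappa\ge\gamma$. ∎

*Proof of Theorem 1(i).* Define $y_{i,j,s}:=s[e_i]_j$ for $i,j\in\mathcal I$ and $s=\pm1$. This vector has $n=2N^2$ entries, zero sum, and squared norm $2\|\boldsymbol e\|^2$. Averaging acts on it as a mixing.

Every available half-space can be written as
$$sx_j+s'x_l\ge\beta,\qquad s,s'\in\{\pm1\},\tag{7}$$
with $(l,s')=(j,s)$ for single agents. Suppose that $\hat x_i$ violates (7) by $\zeta>0$. Then
$$\zeta\le y_{i,l,-s'}-y_{i,j,s}=y_{i,j,-s}-y_{i,l,s'},$$
with equality if (7) is tight at $z$. The local step raises $y_{i,j,s}$ and $y_{i,l,s'}$ by $\lambda\zeta/2$ and lowers their negatives by the same amount.

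The step therefore consists of an $\alpha$-transfer between $(i,j,s)$ and $(i,l,-s')$ and another between $(i,l,s')$ and $(i,j,-s)$. For single agents these coincide and count once. Here $\alpha\le\lambda/2\le1-\gamma$. If (7) is tight at $z$, then $\alpha=\lambda/2\ge\gamma$, so the transfers are mixings. Treating the agents one at a time, we may write the epoch as a sequence of moves as in Lemma 3.

Suppose that a nonempty proper set $U$ is intact. If $w_{ii'}^k>0$, then $(i,j,s)$ and $(i',j,s)$ lie on the same side of $U$. By connectivity, $U=\mathcal I\times J$ for a set $J$ of pairs $(j,s)$. Put
$$d_j:=\mathbf 1_J(j,+1)-\mathbf 1_J(j,-1).$$
A largest entry of $y$ lies in $U$ and its negative does not, so $d\ne0$. If $d_j\ne0$, then $d_j[e_i^{k_0}]_j>0$ for every $i$. Hence $\langle x_{\rm av}-z,d\rangle>0$.

By Lemma 2, some selected half-space (7) is tight at $z$ and satisfies
$$0>sd_j+s'd_l=\big[\mathbf 1_J(j,s)-\mathbf 1_J(l,-s')\big]+\big[\mathbf 1_J(l,s')-\mathbf 1_J(j,-s)\big].$$
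By symmetry, assume that $(j,s)\notin J$ and $(l,-s')\in J$. When an agent $i$ selects this half-space, intactness gives $y_{i,l,-s'}>y_{i,j,s}$, so the half-space is violated. The resulting transfer is a mixing across $U$, a contradiction.

Lemma 3 now gives $D\ge(\gamma/N^4)\|\boldsymbol e^{k_0}\|^2$. ∎

### C. Market budget

Put $\delta:=\sqrt{D/\gamma}$. Let $R_j$ be the diameter of the set of $j$-th coordinates of all the vectors $x_i^k$, $\hat x_i^k$, $x_i^{k+1}$ with $i\in\mathcal I$ and $k_0\le k<k_1$. Let $R:=\sum_jR_j$. We first prove an explicit bound of Hoffman type.

**Lemma 4 (Error bound).** $\mathrm{dist}(\boldsymbol x^{k_0},\mathcal X^*)\le4N(R+N\delta/2)$. □

*Proof.* Let $\nu_j$ be the maximum of $|[\mathrm{proj}_{H_i^k}(\hat x_i^k)-\hat x_i^k]_j|$ over all agents and steps of the epoch. By (4), $\sum_j\nu_j^2\le\delta^2/2$, so $\sum_j\nu_j\le\sqrt{N/2}\,\delta\le N\delta/2$. Put $\omega_j:=R_j+\nu_j$ and $\Omega:=\omega(\mathcal I)$.

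Every selected half-space contains a point that differs from $x_1^{k_0}$ by at most $\omega_j$ in each coordinate $j$. The budget is among the selected half-spaces, because $\mathcal C$ is bounded. Hence $x':=x_1^{k_0}+\omega$ lies in every selected rationality half-space, and $x'(\mathcal I)\le v(\mathcal I)+2\Omega$.

Let $z':=\mathrm{proj}_{\mathcal C}(x')$ and $u:=x'-z'$. For $0<t<\|u\|_\infty$, let $d_j^t:=\mathrm{sign}(u_j)$ if $|u_j|>t$, and $d_j^t:=0$ otherwise. Then $\langle u,d^t\rangle>0$.

If a selected rationality half-space with coalition $S$ is tight at $z'$, then $u(S)\ge0$. This implies $d^t(S)\ge0$, because $|S|\le2$ and $d_j^t$ is an odd nondecreasing function of $u_j$. The half-space provided by Lemma 2 must therefore be the budget, and the integer $d^t(\mathcal I)$ is at least $1$. Integrating over $t$ gives
$$\|u\|_\infty\le u(\mathcal I)\le2\Omega.$$
Each of the $N^2$ numbers $|[x_i^{k_0}-z']_j|$ is thus at most $R_j+\omega_j+2\Omega\le4\Omega$. ∎

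**Lemma 5 (Short epochs).** $R\le\sqrt{3Q}\,N\delta$. □

*Proof.* Join $x_i^k$ to $\hat x_i^k$, and $\hat x_i^k$ to $x_i^{k+1}$, for all agents and steps of the epoch. For each edge of a spanning tree of the union graph, also join $x_l^k$ to $\hat x_i^k$ at one step where that edge has $w_{il}^k>0$.

The resulting graph is connected, so $R$ is at most the sum of the $\ell_1$ lengths of its edges. It has at most $3QN$ edges, whose squared Euclidean lengths sum to at most $\delta^2$ by (4). The Cauchy–Schwarz inequality gives the claim. ∎

To remove $Q$, we use the following map.

**Lemma 6 (Change of variables).** There is a nonexpansive $C^1$ map $p:\mathbb R^N\to\mathbb R^N$, with Jacobian $\nabla p$, such that:

(a) $\|p(x)-x\|_\infty\le2$;

(b) $\nabla p$ is $N^{3/2}$-Lipschitz in the operator norm;

(c) $\nabla p(x)\mathbf 1_S=0$ whenever $S\in\mathcal S$ and $|x(S)|<|S|/(2N)$;

(d) $\|\nabla p(x)\mathbf 1\|_\infty\le\mathbf 1^\top\nabla p(x)\mathbf 1$. □

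*Proof.* Let $\mathcal R$ consist of the vectors $\mathbf 1_{\{j\}}$ and $\mathbf 1_{\{j\}}\pm\mathbf 1_{\{l\}}$ with $j<l$. Define
$$h(u):=\frac1N\sum_{a\in\mathcal R}|a^\top u|,\qquad P(x):=\arg\min_u\Big\{h(u)+\tfrac12\|u-x\|^2\Big\},\qquad p(x):=\mathbb E\,P(x+\xi),$$
where $\xi$ is uniform on $[-\frac1{2N},\frac1{2N}]^N$. The proximal map $P$ is nonexpansive, and so is $p$.

(a) We have $x-P(x)\in\partial h(P(x))$, and each coordinate occurs in $2N-1$ vectors of $\mathcal R$. So $\|x-P(x)\|_\infty\le2$. Now use $\mathbb E\xi=0$.

(b) Fix the sign pattern of $(a^\top P(x))_{a\in\mathcal R}$. Let $F$ be the subspace orthogonal to all $a$ of sign zero. Projecting the optimality condition onto $F$ gives $P(x)=\mathrm{proj}_F(x-g)$, where $g$ depends only on the pattern.

There are finitely many patterns, and Lipschitz maps that agree on a measurable set have equal derivatives almost everywhere on it. So $\nabla P$ is almost everywhere one of the projectors $\mathrm{proj}_F$. In particular, it is symmetric and $0\preceq\nabla P\preceq I$.

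Now $\nabla p(x)$ is the mean of $\nabla P$ over a cube of side $1/N$ centred at $x$. Of the two cubes centred at $x$ and $x'$, each has at most a fraction $N\|x-x'\|_1\le N^{3/2}\|x-x'\|$ of its volume outside the other. This proves (b).

(c) Let $a=\mathbf 1_S$, and suppose that $|a^\top x|\le\|a\|^2/N$. Let $u=P(x)$, and let $u'$ be its projection onto $a^\perp$. Reflection in $a^\perp$ is a signed permutation, so it preserves the convex function $h(\cdot)-|a^\top\cdot|/N$. Hence $h(u')\le h(u)-|a^\top u|/N$. Also,
$$\tfrac12\|u'-x\|^2-\tfrac12\|u-x\|^2=\frac{2(a^\top u)(a^\top x)-(a^\top u)^2}{2\|a\|^2}\le\frac{|a^\top u|}N-\frac{(a^\top u)^2}{2\|a\|^2}.$$
Optimality of $u$ forces $a^\top u=0$. Since $|\xi(S)|\le|S|/(2N)$, the function $a^\top p$ vanishes on the open slab in (c). Differentiating and using the symmetry of $\nabla p$ gives (c).

(d) Each $F$ is defined by equations $u_j=0$ and $u_j=\pm u_l$. It therefore has a basis of vectors $f$ with entries in $\{0,\pm1\}$ and disjoint supports. As each $f^\top\mathbf 1$ is an integer,
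$$\|\mathrm{proj}_F\mathbf 1\|_\infty\le\sum_f\frac{|f^\top\mathbf 1|}{\|f\|^2}\le\sum_f\frac{(f^\top\mathbf 1)^2}{\|f\|^2}=\mathbf 1^\top\mathrm{proj}_F\mathbf 1.$$
Averaging preserves this inequality. ∎

**Lemma 7 (Arbitrary epochs).** $R\le17N^3\delta$. □

*Proof.* If $\delta=0$, apply Lemma 5 with the actual epoch length. Otherwise, rescale all values and proposals so that $\delta=1$. The losses $V_i^k$ and $L_i^k$ of the epoch then sum to $\gamma$.

We follow the vectors $u_i:=p(e_i)$. Each step consists of an exact averaging $u_i\leftarrow\sum_lw_{il}^ku_l$, a correction to $p(\hat e_i^k)$, and a local change to $p(e_i^{k+1})$.

*Step 1: corrections and rationality steps.* Expand $p$ around $\hat e_i^k$. The linear terms cancel in the average, so by Lemma 6(b) the correction has norm at most $N^{3/2}V_i^k/2$.

A nontrivial rationality step adds $\tau\mathbf 1_S$ to $\hat e_i^k$, where $0<\tau|S|\le\lambda_i^k\zeta$ and $\zeta:=-\hat e_i^k(S)$. Along this segment, $|e(S)|\le\zeta$. If $\zeta<|S|/(2N)$, then $u_i$ does not change, by Lemma 6(c). Otherwise,
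$$L_i^k=\tau(2\zeta-\tau|S|)\ge2\gamma\tau\zeta\ge\gamma\tau|S|/N,$$
so $u_i$ moves by at most $NL_i^k/\gamma$.

The norms of all corrections and rationality changes in the epoch therefore sum to at most $N^{3/2}$.

*Step 2: budget steps.* Put $q_i:=u_i(\mathcal I)$. A nontrivial budget step moves $e_i$ in the direction $-\mathbf 1$. By Lemma 6(d), it decreases $q_i$ by some $c\ge0$ and changes each coordinate of $u_i$ by at most $c$. Let $\Lambda$ be the sum of these decrements over the epoch.

By (4), such a step starts within distance $1/\sqrt2$ of the budget hyperplane, and it ends no farther away. Since $z(\mathcal I)=v(\mathcal I)$, Lemma 6(a) gives $|q_i|\le2N+\sqrt{N/2}\le3N$ at both ends of the step.

Consider $\Psi:=\sum_i\psi(q_i)$, where $\psi(q):=3N\sin(q/(3N))$. We have $|\psi'|\le1$ and $|\psi''|\le1/(3N)$ everywhere, and $\psi'\ge1/2$ on $[-3N,3N]$. The changes of $\Psi$ over the epoch are bounded as follows.

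- Budget steps decrease $\Psi$ by at least $\Lambda/2$.
- The changes of Step 1 increase it by at most $\sqrt N\cdot N^{3/2}=N^2$.
- Exact averagings increase it by at most $\sum_{i,k}V_i^k/6\le1/12$. Indeed, $x\mapsto\mathbf 1^\top p(x)$ is $\sqrt N$-Lipschitz, so the variance of $q_l$ under the weights $w_{il}^k$ is at most $NV_i^k$. Taylor's formula and double stochasticity then give the bound.

Since $|\Psi|\le3N^2$, we obtain $\Lambda\le14N^2+1/6$.

*Step 3: ranges.* Fix a coordinate $j$, and consider the $N$ values $[u_i]_j$. Let $Z$ be the union of the closed intervals they traverse in corrections and local changes. Its measure is at most $\Lambda+N^{3/2}\le15N^2$.

Suppose that a group of agents averages only within itself and starts strictly on one side of a level $t\notin Z$. Then it stays on that side. Applied to all agents, this shows that the part of the overall range outside the initial range is contained in $Z$.

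Next, take a gap $(a,b)$ between consecutive initial values. By connectivity, there is a first step at which an agent above the gap is linked to one below it. At that step, every $t\in(a,b)\setminus Z$ lies between the two linked values. By (4), both linked proposals are within distance $1$ of the same average, so these values differ by at most $2$. Hence $(a,b)\setminus Z$ has measure at most $2$.

The overall range of the $[u_i]_j$ thus has length at most $15N^2+2(N-1)$. By Lemma 6(a), $R_j\le15N^2+2N+2\le17N^2$. ∎

*Proof of Theorem 1(ii).* Lemmas 4, 5 and 7 give
$$\|\boldsymbol e^{k_0}\|\le4N^2\delta\big(\min\{\sqrt{3Q},17N^2\}+\tfrac12\big)\le9N^2\delta\min\{\sqrt Q,8N^2\}.$$
Squaring and substituting $\delta^2=D/\gamma$ gives $D\ge\rho\|\boldsymbol e^{k_0}\|^2$. ∎

### D. Proof of Theorem 2

*The market.* Place agents $1,\dots,N$ along a path, alternating between buyers and sellers. Let $W:=I-\gamma\mathcal L$, where $\mathcal L$ is the path Laplacian. Then $W$ is as in Assumption 1, and $0\preceq W\preceq I$.

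Put $h:=\lfloor N/8\rfloor$ and $n:=2h$. Call the first $n$ agents the left block and the last $n$ the right block. Name their buyers $b_1,\dots,b_n$ and their sellers $s_1,\dots,s_n$, with $s_{n+1}:=s_1$. Choose the names so that $b_t$ and $s_{t+1}$ lie in the left block for odd $t$ and in the right block for even $t$.

Let $z_j=1$ for the named agents other than $s_1$ and $b_n$, and $z_j=0$ for all remaining agents. Give the value $z_j+z_l$ to each pair of consecutive members $j,l$ of the chain
$$s_1,\ b_1,\ s_2,\ b_2,\ \dots,\ s_n,\ b_n,$$
and the value $0$ to all other pairs. The vector $z$ satisfies all rationality constraints, and the matching $\{s_t,b_t\}_{t\le n}$ has worth $z(\mathcal I)$. So this matching is optimal and $z\in\mathcal C$. We use it to define $\Pi$.

If $z+e\in\mathcal C$, the rationality constraints of $\Pi$ and the budget constraints force $e=0$ on unnamed agents and $e_{b_t}=-e_{s_t}$. The constraints of $\{s_1\}$, of $\{b_t,s_{t+1}\}$ for $t<n$, and of $\{b_n\}$ then give
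$$0\le e_{s_1}\le\dots\le e_{s_n}\le0.$$
Hence $\mathcal C=\{z\}$. The half-spaces just used can be distributed so that no agent selects more than three. This gives the claimed schedule for every $Q\ge3$.

*A slow profile.* Let $f(i):=\min\{1,(i-n-1)_+/n\}$. This function equals $0$ on and next to the left block, and $1$ on and next to the right block. Let $f_t:=f$ for even $t$ and $f_t:=1-f$ for odd $t$. Put $c_t:=(\min\{t-1,n-1-t\})_+$, and define the $N\times N$ array
$$\varphi_{i,j}:=c_{t-1}+(c_t-c_{t-1})f_t(i)\qquad\text{for }j\in\{s_t,b_t\},$$
with zero columns for unnamed agents. We use the entrywise inner product on arrays, and put $\hat\varphi:=W\varphi$. Both $\varphi$ and $\hat\varphi$ are nonnegative and have these properties:

(P1) Columns $s_t$ and $b_t$ are equal.

(P2) In rows $b_t$ and $s_{t+1}$, the entries of columns $b_t$ and $s_{t+1}$ all equal $c_t$.

(P3) Column $j$ vanishes whenever $z_j=0$.

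Let $E(y):=\langle y,(I-W)y\rangle$. Each of the $2n$ named columns contributes at most $\gamma/n$ to $E(\varphi)$, so $E(\varphi)\le2\gamma$. For $N\ge46$ we have $h-2\ge N/16$, and therefore
$$\|\varphi\|^2\ge2N\sum_{t=1}^n\min\{c_{t-1},c_t\}^2\ge\tfrac43N(h-2)^3\ge N^4/3072.$$
Thus $E(\varphi)\le\theta\|\varphi\|^2$. Note also that $\theta\le1/2$.

Let $\sigma_j=1$ for buyers and $\sigma_j=-1$ for sellers, and put $y^k_{i,j}:=\sigma_j[x_i^k-z]_j$. Then $\|y^k\|=\mathrm{dist}(\boldsymbol x^k,\mathcal X^*)$. Start from $y^0:=\eta\varphi$, where $\eta:=1/(2\|\varphi\|)$.

The norm of $y$ never exceeds $1/2$. A half-space that is not tight at $z$ has slack at least $1$ and involves at most two coordinates, so it is never violated. By (P1)–(P3), and because agents use only their own coalitions, each nontrivial local step of an agent $i$ is of one of three kinds:

- for a pair, a $(\lambda/2)$-transfer between two entries of row $i$ that have equal values of $\varphi$ and equal values of $\hat\varphi$;
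- for a single agent, multiplication by $1-\lambda$ of an entry at which $\varphi$ vanishes;
- for the market budget, addition of a multiple of $\sigma$ to row $i$, where $\sum_j\sigma_j\varphi_{i,j}=0$.

*Proof of (i).* None of these steps changes $\langle\varphi,y\rangle$. A use of $W$ changes it by at most $\sqrt{E(\varphi)E(y)}$. Since $0\preceq W\preceq I$, we have $E(y)\le\|y\|^2-\|Wy\|^2$, so the terms $E(y)$ sum to at most $\|y^0\|^2$ over all uses of $W$. By the Cauchy–Schwarz inequality,
$$\|\varphi\|\,\|y^k\|\ge\langle\varphi,y^k\rangle\ge\|\varphi\|\,\|y^0\|-\sqrt{m_kE(\varphi)}\,\|y^0\|.$$
This proves (i).

*Proof of (ii).* Under the hypotheses of (ii), $y$ stays nonnegative and stays positive on the support of $\varphi$. In what follows, $c$ and $d$ range over that support, and $W_{cd}$ denotes the entries of the symmetric map $y\mapsto Wy$ on arrays. We use a logarithmic functional of Donsker–Varadhan type [20]:
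$$G(y):=\sum_c\pi_c\log\frac{y_c}{\eta\varphi_c},\qquad\pi_c:=\varphi_c\hat\varphi_c.$$
Initially $G=0$. A pair step involves two entries of equal weight $\pi$ and does not decrease their product. A single-agent step acts outside the support. So local steps do not decrease $G$.

For a use of $W$, nonnegativity of $y$ and Jensen's inequality give
$$\log\frac{(Wy)_c}{\eta\hat\varphi_c}\ge\sum_d\frac{W_{cd}\varphi_d}{\hat\varphi_c}\log\frac{y_d}{\eta\varphi_d}.$$
Multiply by $\pi_c$ and sum over $c$. By symmetry of $W$, the right side becomes $G(y)$. Using $\log t\ge1-1/t$, we find
$$G(Wy)\ge G(y)+\sum_c\pi_c\log\frac{\hat\varphi_c}{\varphi_c}\ge G(y)+\sum_c\varphi_c(\hat\varphi_c-\varphi_c)=G(y)-E(\varphi).$$
Hence $G(y^k)\ge-m_kE(\varphi)$.

The total weight is $M:=\sum_c\pi_c=\|\varphi\|^2-E(\varphi)\ge\|\varphi\|^2/2$. Since $\|\hat\varphi\|\le\|\varphi\|$, a second use of Jensen's inequality gives
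$$\|\varphi\|\,\|y^k\|\ge\langle\hat\varphi,y^k\rangle\ge\eta M\exp\big(G(y^k)/M\big)\ge\tfrac12\eta\|\varphi\|^2\exp(-2\theta m_k).$$
This proves (ii). ∎
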